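\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\ex}{ex}

\title{Submodular Maximization along Conic Neighborhoods:\\ Beyond Local Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bruggmann and Zenklusen showed that simplex-like local search approximately maximizes submodular functions whenever the neighborhood is $\alpha$-conic. The polyhedral neighborhood is the case $\alpha=1$. Their ratio is $1/(\alpha+1)$ for monotone functions and, for integral $\alpha$ and down-closed constraints, $1/(\alpha+2+1/\alpha)$ for non-monotone functions.

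We improve the non-monotone ratio to $1/(\alpha+1+5/11+\eps)$ for every $\alpha\ge1$, with a deterministic algorithm. For the intersection of two matroids, for matchings, and for down-closed families whose polyhedral neighborhoods can be listed efficiently, the ratio rises from $1/4-\eps$ to $11/27-\eps\approx0.407$.

We also show that little room is left. For every $\alpha>1$, exponentially many queries are needed to beat $1/(\alpha+1)$ for monotone functions, or $1/(\alpha+1+1/(4\alpha))$ for non-monotone functions, by a constant. The latter bound tends to $4/9$ as $\alpha\to1$.
\end{abstract}

\section{Introduction}

Let $E$ be a ground set of size $n$, let $\F\subseteq2^E$ be a non-empty family of feasible sets, and let $f\colon2^E\to\mathbb R_{\ge0}$ be \emph{submodular}, that is, $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq E$. We study constrained submodular function maximization,
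\[
\max_{F\in\F}f(F)\enspace.\tag{$\mathsf{CSFM}$}
\]
The function is accessed through a value oracle, whose answers are rationals of polynomial encoding length. It need not be monotone. Without monotonicity, no constant ratio is possible even over the bases of a matroid~\cite{Von13}. We therefore make the usual assumption that $\F$ is \emph{down-closed}: subsets of feasible sets are feasible.

\subsection{Background}

A single matroid constraint is well understood. The optimal ratio for monotone functions is $1-1/e$~\cite{CCPV11}. For non-monotone functions, a long line of work reached $0.385$~\cite{BF19} and $0.401$~\cite{BF24,CLSZ26}, against upper bounds of $0.478$~\cite{OV11} and $8/17$~\cite{FK26}. A recent preprint announces the optimal threshold~\cite{Thr26}. These algorithms rely on the fact that fractional solutions can be rounded without loss in a matroid, which already fails for bipartite matchings.

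For richer constraints, the main tool is local search. For the intersection of $k\ge2$ matroids, called a \emph{$k$-intersection system}, Lee, Sviridenko, and Vondr\'ak~\cite{LSV10} obtained the ratio $1/(k+\eps)$ for monotone functions and $(k-1)/(k^2+\eps)$ in general. The same ratios hold for the \emph{$k$-exchange systems} of Feldman, Naor, Schwartz, and Ward~\cite{FNSW11,Fel13}, which for $k=2$ include matchings and $b$-matchings. For intersections of many matroids there has been recent progress: Feldman and Ward~\cite{FW26} achieve $1/(0.819k+O(k^{2/3}))$ for non-monotone functions, and Singer and Thiery~\cite{ST26} achieve $1/(k/2+o(k))$ for monotone ones. For two matroids and for matchings, the best published non-monotone ratio that we know of is still $1/4-\eps$.

Bruggmann and Zenklusen~\cite{BZ19} traced the results of~\cite{LSV10,FNSW11,Fel13} to one geometric property. A \emph{neighborhood function} $N$ assigns to each $S\in\F$ a family $N(S)\subseteq\F$ containing $S$. Write $\chi^A$ for the characteristic vector of $A$. For $\alpha\ge1$, the function $N$ is \emph{$\alpha$-conic} if
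\begin{equation}\label{eq:conic}
\chi^{T\setminus S}-\alpha\chi^{S\setminus T}\in\cone\{\chi^A-\chi^S\mid A\in N(S)\}\qquad\forall S,T\in\F\enspace.
\end{equation}
(This is their definition, shifted by $\chi^S$ and scaled by $\alpha$.) The \emph{polyhedral neighborhood}, given by adjacency in $\conv\{\chi^F\mid F\in\F\}$, is always $1$-conic. Their main theorem implies that a local optimum $S$ satisfies
\begin{equation}\label{eq:BZ}
(\alpha+1)f(S)\ge f(S\cup T)+\alpha f(S\cap T)\qquad\forall T\in\F\enspace.
\end{equation}
From this they obtain, up to $\eps$, the ratio $\frac1{\alpha+1}$ for monotone functions and $\frac{\lfloor\alpha\rfloor}{(\lfloor\alpha\rfloor+1)(\alpha+1)}$ in general. For the polyhedral neighborhood these ratios are $1/2$ and $1/4$.

\subsection{Main results and techniques}

Our main result improves the non-monotone guarantee under the same geometric assumption.

\begin{thm}\label{thm:main}
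Fix a rational $\alpha\ge1$ and $\eps>0$. Let $\F$ be down-closed, and let $N$ be an $\alpha$-conic neighborhood function for $\F$ such that $N(S)$ can be listed in polynomial time. There is a deterministic polynomial-time algorithm that, for any non-negative submodular $f$, returns $Z\in\F$ with
\[
\Big(\alpha+1+\frac5{11}+\eps\Big)\cdot f(Z)\ge f(T)\qquad\forall T\in\F\enspace.
\]
\end{thm}

\begin{cor}\label{cor:main}
For every fixed $\eps>0$, non-monotone $\mathsf{CSFM}$ has a deterministic polynomial-time algorithm with ratio
\begin{enumerate}
\item[(i)] $11/27-\eps$, if $\F$ is down-closed and its polyhedral neighborhoods can be listed in polynomial time;
\item[(ii)] $1/(k+5/11+\eps)$, if $\F$ is a $k$-intersection or $k$-exchange system for a fixed $k\ge2$.
\end{enumerate}
\end{cor}

Thus the ratio rises from $0.25$ to $0.407$ for $k=2$, and from $0.222$ to $0.289$ for $k=3$. For $k$-intersection systems with large $k$, the bound of~\cite{FW26} remains better. We claim no record for a single matroid.

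Our second result limits what any algorithm can achieve from~\eqref{eq:conic}. Let $B_p(S)=\{A\in\F\mid|A\triangle S|\le p\}$. For constant $p$, this neighborhood can be listed with polynomially many membership queries.

\begin{thm}\label{thm:hard}
For all $\alpha>1$ and $\eps>0$ there is a constant $p$ with the following property. Consider down-closed families, given by a membership oracle, for which $B_p$ is $\alpha$-conic. On this class, every randomized algorithm needs $2^{\Omega(n)}$ oracle queries to achieve the expected ratio
\begin{enumerate}
\item[(i)] $\frac1{\alpha+1}+\eps$ for monotone submodular functions, or
\item[(ii)] $\frac1{\alpha+1+1/(4\alpha)}+\eps$ for non-negative submodular functions.
\end{enumerate}
\end{thm}

So for every $\alpha>1$, the monotone ratio of~\cite{BZ19} is optimal and the non-monotone problem is strictly harder. As $\alpha\to1$, our two bounds on the best non-monotone ratio tend to $11/27$ and $12/27$.

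The difficulty in using~\eqref{eq:BZ} is that elements of $S\setminus T$ can destroy the value of $S\cup T$. Our algorithm limits this damage with three ideas.

First, it maintains a feasible set $S$ together with a subset $R$ of \emph{active} elements, and measures progress mainly by $f(R)$. The \emph{dormant} elements $S\setminus R$ do no damage. Yet those in $T$ can be counted as if they were active: if they would add much to $R$, then unconstrained maximization between $R$ and $S$ already finds a good solution.

Second, the algorithm does not look for a local optimum. It follows a random walk of limited duration, in which elements enter and leave at rates prescribed by a vector $x\in[0,1]^E$. An element becomes active only if it enters after its \emph{release time}. An element that is often in $S$ seldom enters anew. Its release therefore helps at once, while the damage builds up slowly.

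Third, the right rates are those of the unknown vector $x=\chi^T$. Each step of the walk is a linear program whose right-hand side is affine in $x$. If the walk fails, the dual solutions separate $x$ from $\chi^T$, and the ellipsoid method proposes a new $x$.

Several ingredients come from earlier work. Random exchange processes of limited duration were used for one matroid in~\cite{BFNS14,KOSS26}. Holding back some elements for part of a process is an idea of~\cite{BF19}, and it is combined with a weighted double greedy algorithm in~\cite{BF24}. Keeping distributions small through basic solutions is due to~\cite{BF16}. The round-or-cut use of the ellipsoid method goes back to~\cite{CFLP00}, and LP multipliers also steer a fractional point in~\cite{Thr26}. Our hard instances build on the hidden transversal of~\cite{BZ19} and the logarithmic smoothing of~\cite{Von13}. For part~(ii), we couple a coverage function with a cut, as in~\cite{OV11}, and hide the cut as in~\cite{FMV11}.

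\subsection{Organization of the paper}

Section~\ref{sec:prelim} collects two known tools. Section~\ref{sec:alg} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:main}, with one calculus inequality deferred to Appendix~\ref{app}. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}.

\section{Preliminaries}\label{sec:prelim}

We write $t^+=\max\{t,0\}$, and abbreviate $X\cup\{e\}$ and $X\setminus\{e\}$ by $X+e$ and $X-e$. The \emph{Lov\'asz extension} of a set function $g$ is $g_{\mathsf L}(y)=\int_0^1g(\{e\mid y(e)\ge t\})\,dt$ for $y\in[0,1]^E$. If $g$ is submodular, then $g_{\mathsf L}$ is convex. Hence every random set $A$ satisfies
\begin{equation}\label{eq:lovasz}
\E[g(A)]\ge g_{\mathsf L}(\E[\chi^A])\enspace.
\end{equation}
The following consequence is also used in~\cite{BZ19}.

\begin{lem}\label{lem:levels}
Let $\gamma_X\ge0$ for $X\subseteq E$, let $y=\sum_X\gamma_X\chi^X$, and let $0\le l\le h\le\sum_X\gamma_X$. If $y\ge h$ on $T$ and $y\le l$ on $E\setminus T$, then $\sum_X\gamma_Xf(X)\ge(h-l)f(T)$.
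\end{lem}
\begin{proof}
After scaling, \eqref{eq:lovasz} bounds the sum from below by the integral of $f(\{e\mid y(e)\ge t\})$ over $0\le t\le\sum_X\gamma_X$. The integrand is non-negative, and it equals $f(T)$ for $l<t\le h$.
\end{proof}

The second tool is the double greedy algorithm of~\cite{BFNS15}, with the weighted analysis of~\cite{Qi22,BF24} and the derandomization of~\cite{BF16}; see also~\cite{CLSZ26}. We include the proof for completeness.

\begin{lem}\label{lem:dg}
Let $a,b>0$ be rationals with $4ab=1$. Given $R\subseteq S$, one can deterministically find in polynomial time a set $Z=Z(R,S)$ with $R\subseteq Z\subseteq S$ such that
\[
f(W)+af(R)+bf(S)\le(1+a+b)f(Z)\qquad\text{whenever }R\subseteq W\subseteq S\enspace.
\]
\end{lem}
\begin{proof}
Maintain a distribution over pairs $X\subseteq X'$, starting with $(R,S)$, and process the elements $e\in S\setminus R$ one by one. For each pair, put $g=f(X+e)-f(X)$ and $g'=f(X'-e)-f(X')$. Submodularity gives $g+g'\ge0$. With a probability $\pi$ that depends on the pair, add $e$ to $X$; otherwise remove $e$ from $X'$.

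The expected increase of $af(X)+bf(X')$ is $G=a\pi g+b(1-\pi)g'$. By submodularity, the expected decrease of $f((W\cup X)\cap X')$ is at most $(1-\pi)g$ if $e\in W$, and at most $\pi g'$ otherwise. We choose the probabilities so that $\E[G]\ge\E[(1-\pi)g]$ and $\E[G]\ge\E[\pi g']$. This is possible even pair by pair. Take $\pi=0$ if $g\le0$, and $\pi=1$ if $g>0\ge g'$. Otherwise take $\pi=g/(g+g')$ and use $ag^2+b(g')^2\ge gg'$.

These conditions form a linear system in the probability masses of the new pairs, with one equation per old pair and two inequalities. A basic solution enlarges the support by at most two. The old masses occur only on the right-hand side, so encoding lengths remain polynomial.

The expectation of $f((W\cup X)\cap X')+af(X)+bf(X')$ never decreases, and at the end $X=X'$. Return the best $X$ in the final support.
\end{proof}

\section{Walks along conic neighborhoods}\label{sec:alg}

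We first analyze a single step of the walk, then assemble the steps into an algorithm, and finally derive the applications. In this section, $\F$ and $N$ are as in Theorem~\ref{thm:main}, and
\[
a=\frac{11}{20},\qquad b=\frac5{11},\qquad\kappa=\alpha-a,\qquad w=\frac b{\alpha+1}\enspace.
\]
Note that $4ab=1$ and $\kappa\ge9/20$. Constants in $O(\cdot)$ depend only on $\alpha$.

\subsection{Geometric results}

We need the main inequality of~\cite{BZ19} in a probabilistic form.

\begin{lem}[cf.~{\cite[Theorem~4]{BZ19}}]\label{lem:cone}
Let $S,T\in\F$ and $0<\delta\le\frac1{(\alpha+1)n}$. There is a random set $A\in N(S)$ with
\begin{equation}\label{eq:marg}
\E[\chi^A]=\chi^S+\delta\big(\chi^{T\setminus S}-\alpha\chi^{S\setminus T}\big)\enspace.
\end{equation}
For every submodular $g$, it satisfies
\begin{equation}\label{eq:cone}
\E[g(A)]\ge\big(1-\delta(\alpha+1)\big)g(S)+\delta\big(g(S\cup T)+\alpha g(S\cap T)\big)\enspace.
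\end{equation}
\end{lem}
\begin{proof}
Write the vector in~\eqref{eq:conic} as $\sum_{A\ne S}\lambda_A(\chi^A-\chi^S)$ with $\lambda\ge0$. All terms lie in one orthant, so taking $\ell_1$-norms gives $\sum_A\lambda_A\le\alpha n$. Choose each $A\ne S$ with probability $\delta\lambda_A$, and choose $S$ with the remaining probability. This gives~\eqref{eq:marg}. The level sets of the vector in~\eqref{eq:marg} are $S\cup T$, $S$, and $S\cap T$, on intervals of lengths $\delta$, $1-\delta(\alpha+1)$, and $\delta\alpha$. Now apply~\eqref{eq:lovasz}.
\end{proof}

A \emph{state} is a pair $(R,S)$ with $R\subseteq S\in\F$. Given a set $Y\subseteq E$ of \emph{released} elements, a move to $A\in N(S)$ leads to the state $(R^A,A)$, where
\[
R^A=A\cap\big(R\cup(Y\setminus S)\big)\enspace.
\]
Elements that stay keep their status, and an entering element becomes active exactly if it is released. The next inequality credits us with all of $T\cap S$, including its dormant part.

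\begin{thm}\label{thm:step}
Let $(R,S)$ be a state, $T\in\F$, and $Y\subseteq E$. Let $A$ be as in Lemma~\ref{lem:cone}, and let $Z=Z(R,S)$. Then
\begin{align*}
\E[f(R^A)]\ge(1-\delta\kappa)f(R)
&+\delta\Big(f\big(R\cup(T\cap(S\cup Y))\big)+\alpha f(R\cap T)\Big)\\
&+\delta\big(bf(S)-(1+a+b)f(Z)\big)\enspace.
\end{align*}
\end{thm}
\begin{proof}
Let $U=R\cup((T\cap Y)\setminus S)$ and $W=R\cup(T\cap S)$. Applying~\eqref{eq:cone} to the submodular function $g(X)=f(X\cap(R\cup(Y\setminus S)))$ gives
\[
\E[f(R^A)]\ge\big(1-\delta(\alpha+1)\big)f(R)+\delta\big(f(U)+\alpha f(R\cap T)\big)\enspace.
\]
We have $U\cap W=R$ and $R\subseteq W\subseteq S$. By submodularity and Lemma~\ref{lem:dg},
\begin{align*}
f(U)&\ge f(U\cup W)+f(R)-f(W)\\
&\ge f(U\cup W)+(1+a)f(R)+bf(S)-(1+a+b)f(Z)\enspace.
\end{align*}
Substitute this above, and note that $U\cup W=R\cup(T\cap(S\cup Y))$.
\end{proof}

\subsection{The search procedure}

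Fix a small rational $\eta>0$ and put $\tau=\lceil5\ln(1/\eta)\rceil$. The walk has $L$ steps, where $L$ is the least even positive integer such that
\[
\delta:=\frac\tau L\le\min\Big\{\frac\eta{\tau^2},\frac1{(\alpha+1)n}\Big\}\enspace.
\]
After $i$ steps, we value the state $(R,S)$ at $p_if(R)+q_if(S)$. Here $p_L=1$, $q_L=0$, and
\begin{equation}\label{eq:pq}
p_i=(1-\delta\kappa)p_{i+1},\qquad q_i=\big(1-\delta(\alpha+1)\big)q_{i+1}+\delta bp_{i+1}\enspace.
\end{equation}
By the choice of $\tau$, both $p_{L/2}$ and $(1-\delta)^{L/2}$ are at most $\eta$. Backward induction gives $0\le q_i\le(1-\delta\alpha)bp_{i+1}\le bp_i$.

For $0\le i<L$, set $\gamma_i=\delta\kappa p_{i+1}=p_{i+1}-p_i$ and $\gamma_i'=\delta\kappa q_{i+1}$. Summing~\eqref{eq:pq} over $i$ yields $\sum_i\gamma_i=1-p_0$ and $(\alpha+1)\sum_i\gamma_i'=b\sum_i\gamma_i-\kappa q_0$. Hence
\begin{equation}\label{eq:sums}
1-\eta\le\sum_i\gamma_i\le1,\qquad w-O(\eta)\le\sum_i\gamma_i'\le w\enspace.
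\end{equation}

\paragraph{Release times.}
Consider one element, with a parameter $x\in[0,1]$ and a release time $j\in\{0,\dots,L\}$. Put $d=\alpha(1-x)$. In each step, the element will enter with probability $\delta x$ if it is absent, and leave with probability $\delta d$ if it is present. Its probabilities $m_i$ of being present and $r_i$ of being active will thus satisfy $m_0=r_0=0$ and
\begin{equation}\label{eq:rec}
m_{i+1}=(1-\delta d)m_i+\delta x(1-m_i),\qquad
r_{i+1}=(1-\delta d)r_i+\delta x(1-m_i)\mathbf 1[i\ge j]\enspace.
\end{equation}
With these sequences, define
\[
\load(j)=\sum_{i<L}(\gamma_ir_i+\gamma_i'm_i),\qquad\miss(j)=\sum_{i<j}\gamma_i(1-m_i)\enspace.
\]
The load measures the damage the element can do if it is not in $T$. The miss measures what its late release costs us if it is in $T$. The two can always be balanced.

\begin{lem}\label{lem:release}
For every $x\in[0,1]$ there is $j\in\{0,\dots,L\}$ with
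\[
\max\{\load(j)-w,\ \miss(j)-\alpha\load(j)\}\le O(\eta)\enspace.
\]
\end{lem}

We first show how this lemma leads to Theorem~\ref{thm:main}, and prove it afterwards.

\paragraph{The walk.}
The input is a rational vector $x\in[0,1]^E$. For each $e\in E$, choose the release time $j_e$ that minimizes the maximum in Lemma~\ref{lem:release} for the parameter $x(e)$. The released set in step $i$ is $Y_i=\{e\mid j_e\le i\}$.

We compute explicit distributions $\mu_0,\dots,\mu_L$ over states, where $\mu_0$ is concentrated on $(\emptyset,\emptyset)$. Given $\mu_i$ and a vector $z\in\mathbb R^E$, let $\mathrm{LP}_i(z)$ be the following linear program. Its variables are the probabilities of the triples $(R,S,A)$ with $(R,S)$ in the support of $\mu_i$ and $A\in N(S)$.
\begin{alignat*}{2}
\max\quad&\E\big[p_{i+1}f(R^A)+q_{i+1}f(A)\big]\\
\text{s.t.}\quad&(R,S)\text{ has distribution }\mu_i,\\
&\Pr[e\in A\setminus S]=\delta z(e)\cdot{\Pr}_{\mu_i}[e\notin S]&\qquad&\forall e\in E,\\
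&\Pr[e\in S\setminus A]=\delta\alpha(1-z(e))\cdot{\Pr}_{\mu_i}[e\in S]&&\forall e\in E,\\
&\Pr[e\in R\setminus A]=\delta\alpha(1-z(e))\cdot{\Pr}_{\mu_i}[e\in R]&&\forall e\in E.
\end{alignat*}
Denote its optimal value by $\Gamma_i(z)$. The procedure $\mathsf{Walk}(x)$ is as follows.
\begin{enumerate}
\item For $i=0,\dots,L-1$: if $\mathrm{LP}_i(x)$ is infeasible, stop and return $\emptyset$. Otherwise, take an optimal basic solution, and let $\mu_{i+1}$ be the resulting distribution of $(R^A,A)$.
\item Return the best of the sets $R$ and $Z(R,S)$, over all states $(R,S)$ in the supports of $\mu_0,\dots,\mu_L$.
\end{enumerate}

\begin{thm}\label{thm:cut}
The procedure $\mathsf{Walk}(x)$ runs in polynomial time and returns a feasible set. Let $M$ be the value of this set. One can also compute in polynomial time a vector $c\in\mathbb Q^E$ such that every $T\in\F$ satisfies
\[
c^\top(\chi^T-x)>0\qquad\text{or}\qquad(\alpha+1+b)M\ge(1-O(\eta))f(T)\enspace.
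\]
\end{thm}
\begin{proof}
The returned set is feasible because $\F$ is down-closed. A basic solution enlarges the support by at most $3n$, so all programs have polynomially many variables and constraints. Their constraint matrices have entries in $\{0,1\}$, and the probabilities of $\mu_i$ occur only on the right-hand side. In each step, a common denominator of these probabilities is therefore multiplied only by a subdeterminant and by the denominators of $\delta$, $\alpha$, and $x$. Hence all numbers have polynomial encoding length.

\emph{The vector $c$.} For every $T\in\F$, the program $\mathrm{LP}_i(\chi^T)$ is feasible: from each state $(R,S)$, move to the random neighbor of Lemma~\ref{lem:cone}. The constraints hold by~\eqref{eq:marg}. Moreover, for fixed $\mu_i$, only the right-hand side of $\mathrm{LP}_i(z)$ depends on $z$, and it does so affinely. If some $\mathrm{LP}_i(x)$ is infeasible, Farkas' lemma therefore gives a vector $c$ with $c^\top(\chi^T-x)>0$ for all $T\in\F$. Otherwise, an optimal basic dual solution of $\mathrm{LP}_i(x)$ gives a vector $c_i$ with
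\[
\Gamma_i(\chi^T)\le\Gamma_i(x)+c_i^\top(\chi^T-x)\qquad\forall T\in\F\enspace,
\]
and we put $c=\sum_ic_i$. Now fix $T\in\F$ with $c^\top(\chi^T-x)\le0$. Then the walk was completed, and
\begin{equation}\label{eq:dom}
\sum_i\Gamma_i(x)\ge\sum_i\Gamma_i(\chi^T)\enspace.
\end{equation}

\emph{Progress of the walk.} Let $(R_i,S_i)$ have distribution $\mu_i$, and define
\begin{align*}
\Phi_i&=\E[p_if(R_i)+q_if(S_i)],\\
H_i&=\E\big[f\big(R_i\cup(T\cap(S_i\cup Y_i))\big)+\alpha f(R_i\cap T)\big],\\
H_i'&=\E[f(S_i\cup T)+\alpha f(S_i\cap T)]\enspace.
\end{align*}
By construction, $\Gamma_i(x)=\Phi_{i+1}$. We evaluate the above solution of $\mathrm{LP}_i(\chi^T)$ using Theorem~\ref{thm:step} for $f(R^A)$ and~\eqref{eq:cone} for $f(A)$. With~\eqref{eq:pq} and $f(Z(R,S))\le M$, this gives
\[
\kappa\Gamma_i(\chi^T)\ge\kappa\Phi_i+\gamma_i\big(H_i-(1+a+b)M\big)+\gamma_i'H_i'\enspace.
\]
Sum over $i$, and use~\eqref{eq:dom}, $\Phi_L\le M$, $\Phi_0\ge0$, and $\sum_i\gamma_i\le1$. Since $\kappa+1+a+b=\alpha+1+b$, we obtain
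\begin{equation}\label{eq:total}
(\alpha+1+b)M\ge\sum_i(\gamma_iH_i+\gamma_i'H_i')\enspace.
\end{equation}

\emph{Comparison with $f(T)$.} The right-hand side of~\eqref{eq:total} is a non-negative combination of values of $f$, of total weight $(\alpha+1)\sum_i(\gamma_i+\gamma_i')$. We compute the weight of the sets that contain a given element $e$. The constraints of $\mathrm{LP}_i(x)$ imply that $m_i=\Pr[e\in S_i]$ and $r_i=\Pr[e\in R_i]$ obey~\eqref{eq:rec}, with parameter $x(e)$ and release time $j_e$.

If $e\notin T$, the weight is $\load(j_e)$, which is at most $w+O(\eta)$ by Lemma~\ref{lem:release}. If $e\in T$, then $e$ is missing from $R_i\cup(T\cap(S_i\cup Y_i))$ exactly when $i<j_e$ and $e\notin S_i$. The weight is then
\[
\sum_i(\gamma_i+\gamma_i')-\miss(j_e)+\alpha\load(j_e)\ge1+w-O(\eta)\enspace,
\]
by~\eqref{eq:sums} and Lemma~\ref{lem:release}. Lemma~\ref{lem:levels} now shows that the right-hand side of~\eqref{eq:total} is at least $(1-O(\eta))f(T)$.
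\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T$ be an optimal solution. Choose $\eta$ so small that the second alternative of Theorem~\ref{thm:cut} implies $(\alpha+1+b+\eps)M\ge f(T)$.

We use the following form of the ellipsoid method~\cite[Theorem~6.4.1]{GLS88}. Given a strong separation oracle for a rational polyhedron, and a bound on the encoding length of each of its defining inequalities, one can find a point of the polyhedron or assert that it is empty, in oracle-polynomial time. The polyhedron need not be full-dimensional.

Run this method for the unknown polyhedron $\{\chi^T\}$. Answer a query $x\notin[0,1]^E$ by a violated inequality of the cube. For $x\in[0,1]^E$, call $\mathsf{Walk}(x)$ and answer with the cut $c^\top(z-x)>0$. Stop if $c=0$ or if the time bound of the method is exceeded. If the method outputs a point of the cube, call $\mathsf{Walk}$ on that point too. Finally, return the best set found by any call.

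Suppose that no call satisfies the second alternative for $T$. Then every answer correctly separates the query from $\chi^T$, so the method outputs $\chi^T$ within its time bound. For the call $\mathsf{Walk}(\chi^T)$, however, the first alternative is impossible. This is a contradiction.
\end{proof}

It remains to prove Lemma~\ref{lem:release}. We use a continuous-time version of it, which is verified in Appendix~\ref{app}. For $\xi\in(0,1]$, let
\[
I(d,\kappa,\xi)=\int_0^\infty e^{-dt}\big(1-\xi e^{\kappa t}\big)^+\,\mathrm dt\enspace.
\]

\begin{lem}\label{lem:calc}
Let $x\in[0,1]$, $d=\alpha(1-x)$, $m=x/(x+d)$, and $\xi\in(0,1]$. If $(1-m)\xi>\alpha w$, then $x\cdot I(d,\kappa,\xi)\le w$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:release}]
Let $m=x/(x+d)$. By~\eqref{eq:rec}, $m_i=m(1-(1-\delta(x+d))^i)$. Since $1\le x+d\le\alpha$, we have $0\le m-m_i\le(1-\delta)^i$. With $C=2+\kappa^2$, we claim that every $j$ satisfies
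\begin{equation}\label{eq:imp}
\load(j)>w+C\eta\quad\Longrightarrow\quad\miss(j)\le\alpha w+2\eta\enspace.
\end{equation}
For $j<L/2$, this holds because $\miss(j)\le p_{L/2}\le\eta$. So let $j\ge L/2$, and put $\xi=e^{-\kappa\delta(L-j)}\ge p_j$. Bounding $m-m_i$ by $1$ for $i<L/2$ and by $\eta$ for $i\ge L/2$ gives
\[
\miss(j)\le(1-m)\xi+2\eta\enspace.
\]
Next, unroll the recursion for $r_i$ and use $\sum_{k\ge L/2}\delta(1-\delta)^k\le\eta$. This gives $r_i\le\eta+x(1-m)\sum_{t=0}^{i-j-1}\delta(1-\delta d)^t$, and hence
\[
\sum_i\gamma_ir_i\le\eta+x(1-m)\sum_{t=0}^{L-j-1}\delta(1-\delta d)^t(1-p_{j+t+1})\enspace.
\]
The inequality $e^{-ky}-(1-y)^k\le ky^2$, valid for $y\in[0,1]$, yields $p_{j+t+1}\ge p_{j+t}\ge\xi e^{\kappa\delta t}-\kappa^2\tau\delta$. The integrand of $I$ is non-increasing and at most $1$. So the last sum is at most $I(d,\kappa,\xi)+\delta+\kappa^2\tau^2\delta$. Together with $\sum_i\gamma_i'm_i\le wm$, this shows that
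\[
\load(j)\le wm+(1-m)\,x\,I(d,\kappa,\xi)+C\eta\enspace.
\]
If $\load(j)>w+C\eta$, then $xI(d,\kappa,\xi)>w$. Lemma~\ref{lem:calc} then gives $(1-m)\xi\le\alpha w$, which proves~\eqref{eq:imp}.

Let $j$ be minimal with $\load(j)\le w+C\eta$. It exists because $\load(L)\le w$. If $j=0$, then $\miss(j)=0$ and we are done. Otherwise \eqref{eq:imp} applies to $j-1$. Passing from $j-1$ to $j$ lowers each $r_i$ by at most $\delta$, and raises the miss by at most $\delta\kappa$. Thus $\load(j)\ge w-\delta$ and $\miss(j)\le\alpha w+O(\eta)\le\alpha\load(j)+O(\eta)$.
\end{proof}

\subsection{Applications}

Theorem~\ref{thm:main} has the same geometric hypothesis as the algorithms of~\cite{BZ19}, so their neighborhoods can be reused.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
A polytope is contained in the cone spanned by its edges at any vertex. Hence the polyhedral neighborhood is $1$-conic, and (i) is the case $\alpha=1$.

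For (ii), we use~\cite[Theorem~13]{BZ19}, which builds on~\cite{LSV10,FNSW11}. It states the following for $k$-intersection and $k$-exchange systems with $k\ge2$, and every integer $p\ge1$: the feasible sets obtained from $S$ by adding at most $p$ and deleting at most $(k-1)p+1$ elements form a $(k-1+1/p)$-conic neighborhood. For $p=\lceil2/\eps\rceil$, it can be listed in polynomial time. Apply Theorem~\ref{thm:main} with error $\eps/2$.
\end{proof}

In particular, the ratio $11/27-\eps$ holds for two matroids, for branchings, and for matchings and $b$-matchings in general graphs.

\section{Hardness of approximation}\label{sec:hard}

To prove Theorem~\ref{thm:hard}, we define feasibility by a cost function that gives a discount to a hidden set. The discount is invisible on sets that have little overlap with the hidden set. It then grows so slowly that the neighborhoods remain $\alpha$-conic. The notation of this section is independent of Section~\ref{sec:alg}.

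\subsection{A family of hard instances}

Fix $\alpha>1$ and a small $\eta>0$. Choose $\beta\in(1,\alpha)$, an integer $r$, and $\gamma\in(0,1)$ such that $h=\lceil r/(\beta+1)\rceil$ satisfies
\begin{equation}\label{eq:theta}
\frac hr+\gamma\le\frac1{\alpha+1}+\eta\enspace.
\end{equation}
Define the further constants
\[
C=1+\frac{4(r+1)}\gamma,\qquad c_0=\frac{\gamma(\beta-1)}3,\qquad
\zeta=\min\Big\{\frac\gamma2,\frac{c_0}{rC+\beta}\Big\},\qquad K=\lceil2e^{1/\zeta}\rceil\enspace.
\]
The ground set $E$ consists of $\nu$ \emph{gadgets}, where $\nu\to\infty$. Each gadget consists of $r$ \emph{blocks} of $K$ elements. The hidden set $Q$ contains one element of each block, chosen uniformly and independently.

For $X\subseteq E$, let $X_j$ be the part of $X$ in gadget $j$, and let $\cov(X)$ be the number of blocks that $X$ meets. The \emph{excess} of $X_j$ is $\ex(X_j)=(\cov(X_j)-h)^+$. For a discount $\lambda\in[0,1]$, put
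\[
\phi_\lambda(X_j)=\ex(X_j)\big(1-\lambda\mathbf 1[X_j\subseteq Q]\big),\qquad
\Psi_\lambda(X)=\gamma|X|+\sum_j\phi_\lambda(X_j)\enspace.
\]
The function $\phi_\lambda$ is monotone, with values in $[0,r]$. The discount granted to $X$ is
\[
\lambda(X)=\Big(1+\zeta\ln\frac{|X\cap Q|}{|Q|}\Big)^+\enspace,
\]
with $\lambda(X)=0$ if $X\cap Q=\emptyset$. Finally, let
\[
\Psi(X)=\Psi_{\lambda(X)}(X),\qquad\F=\{X\subseteq E\mid\Psi(X)\le\gamma|Q|\}\enspace.
\]
Since $\lambda(Q)=1$, the hidden set is feasible.

We record three estimates. From $\ln t\le t-1$, we get
\begin{equation}\label{eq:slow}
|X\cap Q|\cdot\big(\lambda(X')-\lambda(X)\big)^+\le\zeta|X'\setminus X|\qquad\forall X,X'\subseteq E\enspace.
\end{equation}
The gadgets with $A_j\subseteq Q$ have total excess at most $|A\cap Q|$. So~\eqref{eq:slow} implies
\begin{equation}\label{eq:freeze}
\Psi(A)\le\Psi_{\lambda(S)}(A)+\zeta|S\setminus A|\qquad\forall A,S\subseteq E\enspace.
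\end{equation}
Adding an element raises $\Psi_\lambda$ by at least $\gamma$ and at most $r+1$. Applying~\eqref{eq:freeze} to $X$ and $X+e$, in both orders, gives
\begin{equation}\label{eq:lip}
\gamma/2\le\Psi(X+e)-\Psi(X)\le r+1\qquad\forall e\notin X\enspace.
\end{equation}
In particular, $\F$ is down-closed.

\subsection{Proof of Theorem~\ref{thm:hard}}

The main step is the following lemma. We first show that it implies the theorem.

\begin{lem}\label{lem:hardconic}
There is a constant $p$, independent of $\nu$ and $Q$, such that $B_p$ is $\alpha$-conic for $\F$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(i) Take the coverage function $g=\cov/|Q|$, for which $g(Q)=1$. The family $\F_0=\{X\mid\Psi_0(X)\le\gamma|Q|\}$ does not depend on the choice of $Q$. Every $X\in\F_0$ satisfies $\cov(X)\le h\nu+\gamma|Q|$, so $g(X)\le\frac1{\alpha+1}+\eta$ by~\eqref{eq:theta}.

Fix a set $X$. If $|X|>|Q|$, then $X$ lies in neither $\F$ nor $\F_0$. Otherwise, $|X\cap Q|$ is a sum of independent indicator variables with mean at most $|Q|/K\le e^{-1/\zeta}|Q|/2$. By a Chernoff bound, $\lambda(X)=0$ with probability $1-2^{-\Omega(n)}$. In that case $\F$ and $\F_0$ agree on $X$.

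Fix the random bits of an algorithm, and assume that it queries its output. Run it with the oracle for $\F_0$. By a union bound over the queries of this run, unless there are $2^{\Omega(n)}$ of them, the run with $\F$ is identical with probability $1-o(1)$. The output then lies in $\F_0$. The expected value is thus at most $\frac1{\alpha+1}+\eta+o(1)$, which proves~(i).

(ii) Add a set $V$ of $2\nu$ new elements that do not affect feasibility. They can be added and deleted one at a time, so $B_p$ remains $\alpha$-conic. Split $V$ uniformly at random into two sets $V_1,V_2$ of size $\nu$. For a set $X$, let $y_i=|X\cap V_i|/\nu$ and
\[
P(X)=\frac14\Big((y_1+y_2)^2-\big((|y_1-y_2|-\eta)^+\big)^2\Big)\enspace.
\]
Both partial derivatives of this expression are non-negative, and they are non-decreasing in $y_1$ and $y_2$. Hence $P$ is monotone and supermodular, with values in $[0,1]$. With $\omega=1/((\alpha+1)(2\alpha-1))$, define
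\[
f(X)=g(X\setminus V)\big(1-P(X)\big)+\omega\big(y_1+y_2-2P(X)\big)\enspace.
\]
This function is non-negative, because $2P\le(y_1+y_2)^2/2\le y_1+y_2$. The marginal value of an old element is its marginal value for $g$ times $1-P$. That of a new element is $\omega/\nu$ minus $g+2\omega$ times its marginal value for $P$. Both are non-increasing in $X$, so $f$ is submodular. Also, $P(Q\cup V_1)\le\eta/2$, so $f(Q\cup V_1)\ge(1+\omega)(1-\eta)$.

For a fixed $X$, Hoeffding's bound for sampling without replacement gives $|y_1-y_2|\le\eta$ with probability $1-2^{-\Omega(n)}$. Then $P(X)=y^2$, where $y=|X\cap V|/(2\nu)$ does not depend on the split. We repeat the argument of~(i), now also answering value queries with $y^2$ in place of $P$. With probability $1-o(1)$, the output has value at most
\[
\eta+\max_{y\in[0,1]}\Big(\frac{1-y^2}{\alpha+1}+2\omega y(1-y)\Big)=\eta+(1+\omega)\frac{4\alpha}{(2\alpha+1)^2}\enspace.
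\]
The maximum is attained at $y=1/(2\alpha+1)$. Since $(2\alpha+1)^2/(4\alpha)=\alpha+1+1/(4\alpha)$, part~(ii) follows for small $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hardconic}]
Fix $S,T\in\F$. If $|S\triangle T|\le p$, then $T$ and $S\cap T$ are neighbors of $S$, and~\eqref{eq:conic} holds. If $\Psi(S)\le\gamma|Q|-(r+1)$, then by~\eqref{eq:lip} all single additions and deletions are feasible, and~\eqref{eq:conic} holds again. So assume that neither case applies. Then $\Psi(T)-\Psi(S)\le r+1$. With $D=|S\setminus T|$, \eqref{eq:lip} gives
\[
\tfrac\gamma2|T\setminus S|\le\Psi(T)-\Psi(S\cap T)\le(r+1)(1+D)\enspace.
\]
For large $p$, this forces $D\ge1$, and hence $p<|S\triangle T|\le CD$. Put $\lambda=\lambda(S)$. We first decompose a direction close to the desired one into moves inside gadgets, and then bundle these moves into feasible neighbors.

\emph{Moves inside gadgets.} A \emph{move} in gadget $j$ replaces $S_j$ by a different set $A$ with $S_j\cap T_j\subseteq A\subseteq S_j\cup T_j$. We choose weights $\mu_{j,A}\ge0$ such that
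\begin{equation}\label{eq:decomp}
\sum_A\mu_{j,A}(\chi^A-\chi^{S_j})=\chi^{T_j\setminus S_j}-\beta\chi^{S_j\setminus T_j}\enspace,
\end{equation}
and we bound $\Delta_j=\sum_A\mu_{j,A}(\phi_\lambda(A)-\phi_\lambda(S_j))$. Call gadget $j$ \emph{special} if $T_j\subseteq Q$ and $S_j\cap Q=\emptyset$.

In a gadget that is not special, give weight $1$ to $T_j$ and weight $\beta-1$ to $S_j\cap T_j$, omitting a set that equals $S_j$. By monotonicity, $\Delta_j\le\phi_\lambda(T_j)-\phi_\lambda(S_j)$.

In a special gadget, we achieve $\Delta_j\le-\phi_\lambda(S_j)$. Here $S_j\cap T_j=\emptyset$ and $\phi_\lambda(S_j)=\ex(S_j)$. Let $k=\cov(S_j)$.
\begin{itemize}
\item If $k<h$, add each element of $T_j$ separately with weight $1$, and delete all of $S_j$ with weight $\beta$. No set involved has positive excess.
\item If $k\ge h$, let $u\le r-k$ be the number of elements of $T_j$ in blocks that $S_j$ does not meet. Exchange each of them against each of the $k$ non-empty block parts of $S_j$, with weight $1/k$. Add each other element of $T_j$ separately with weight $1$. None of these moves changes the excess. Finally, delete each of the $k$ block parts with weight $\beta-u/k\ge0$. If $k>h$, each such deletion lowers the excess by one, and their total weight is $\beta k-u\ge(\beta+1)k-r\ge k-h$.
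\end{itemize}

It follows that $\Delta_j\le\phi_{\lambda(T)}(T_j)-\phi_\lambda(S_j)$, except possibly in gadgets with $T_j\subseteq Q$ and $S_j\cap Q\ne\emptyset$. There are at most $|S\cap Q|$ such gadgets, and each has an error of at most $r(\lambda(T)-\lambda)^+$. By~\eqref{eq:slow}, the total error is at most $r\zeta|T\setminus S|\le r\zeta CD$.

Define the \emph{cost} of a move as $c_{j,A}=\Psi_\lambda(A)-\Psi_\lambda(S_j)+\zeta|S_j\setminus A|$. Using~\eqref{eq:decomp} for the cardinality terms, we obtain
\begin{equation}\label{eq:neg}
\sum_{j,A}\mu_{j,A}c_{j,A}\le\Psi(T)-\Psi(S)-\gamma(\beta-1)D+\zeta(rC+\beta)D\le r+1-2c_0D\le-c_0D\enspace.
\end{equation}
The last step holds for large $p$, since $D>p/C$.

\emph{Bundling the moves.} Let $\ell$ be a large constant and $q=\ell/D$. Independently in each gadget $j$, perform the move $A$ with probability $q\mu_{j,A}$, and no move with the remaining probability. The weights in one gadget sum to at most $(1+\beta)r$, so this is well defined if $p$ is large compared with $\ell$. Let $A^*$ be the resulting set, and let $c^*$ be the total cost of the moves performed. By~\eqref{eq:freeze}, $\Psi(A^*)\le\Psi(S)+c^*$. Thus $A^*\in B_p(S)$ on the event
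\[
\mathcal G=\{c^*\le0\text{ and }|A^*\triangle S|\le p\}\enspace.
\]

By~\eqref{eq:neg}, $\E[c^*]\le-c_0\ell$. By~\eqref{eq:decomp}, $\E|A^*\triangle S|\le\beta C\ell$, which also bounds the expected number of moves. Gadgets have constant size, so all costs are bounded in absolute value by a constant $c_1$. Hence the variance of $c^*$ is at most $c_1^2\beta C\ell$. Conditioning on one particular move changes the two expectations by at most a constant, and does not increase the variance. Choose first $\ell$ and then $p$ large. By the inequalities of Chebyshev and Markov, $\mathcal G$ then has probability at least $\beta/\alpha$ conditioned on any one move.

Consequently, the vector
\[
v=\frac\alpha{\beta q}\,\E\big[\mathbf 1_{\mathcal G}\cdot(\chi^{A^*}-\chi^S)\big]
\]
lies in the cone of~\eqref{eq:conic}. It is at least $1$ on $T\setminus S$, at least $-\alpha$ on $S\setminus T$, and zero elsewhere. Dropping added elements from a set in $B_p(S)$ gives another set in $B_p(S)$. By dropping each added element $e$ with probability $1-1/v(e)$, we lower the coordinates in $T\setminus S$ to exactly $1$. By adding multiples of $\chi^{S-e}-\chi^S$, we lower those in $S\setminus T$ to exactly $-\alpha$. This proves~\eqref{eq:conic}.
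\end{proof}

\section{Conclusion}

For $\alpha$-conic neighborhoods with $\alpha>1$, the best ratio for monotone functions is $1/(\alpha+1)$. Dropping monotonicity adds between $1/(4\alpha)$ and $5/11$ to the denominator, where the earlier algorithms added more than $1$.

The exact non-monotone ratio remains open. Our lower bounds also do not cover $\alpha=1$, and so do not exclude a ratio above $1/2$ for monotone functions on polytopes of polynomial degree. Finally, our algorithm uses the ellipsoid method and is much slower than plain local search. A combinatorial implementation would be of interest.

\appendix
\section{Proof of Lemma~\ref{lem:calc}}\label{app}

We use the notation of Section~\ref{sec:alg}. Put $z=1-x$ and $g=\xi/b-1$. Since $1-m=\alpha z/(1+(\alpha-1)z)$, the hypothesis says that $z>0$ and $1/z<2+(\alpha+1)g$. As $z\le1$, this implies $g>-1/2$. The quantity $xI=(1-z)I(\alpha z,\kappa,\xi)$ is non-increasing in $z$. It therefore suffices to prove $xI\le w$ for
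\[
z=\frac1{2+(\alpha+1)g}\in(0,1)\enspace.
\]

\paragraph{The case $\alpha=1$.}
Here $\kappa=9/20$, $w=5/22$, and $\xi=w/z$. Let $\theta=z/\kappa$. Substituting first $y=e^{-\kappa t}$ and then $y=1-s+s\xi$ gives
\[
\kappa I=\int_\xi^1y^{\theta-2}(y-\xi)\,\mathrm dy=(1-\xi)^2\int_0^1(1-s)(1-s+s\xi)^{\theta-2}\,\mathrm ds\enspace.
\]
We claim that $(1-s+s\xi)^{\theta-2}\le e^{3s/4}$. This is clear for $\theta\ge2$. For $\theta<2$, use $1-s+s\xi\ge\xi^s$ and $1/\xi=1.98\,\theta\le2\theta$, together with
\[
(2-\theta)\ln(2\theta)\le(2-\theta)(\ln2+\theta-1)\le\frac{(1+\ln2)^2}4<\frac34\enspace.
\]
So the last integral is at most $\frac{16}9(e^{3/4}-\frac74)<0.653$.

On $[w,1]$, the function $(1-z)(1-w/z)^2$ is maximal where $z^2+wz=2w$, that is, at $z=(\sqrt{905}-5)/44\in[0.57,0.5701]$. Its maximum is at most $0.43\,(1-w/0.5701)^2<0.156$. Hence
\[
\kappa xI<0.156\cdot0.653<0.102<\frac9{88}=\kappa w\enspace.
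\]

\paragraph{The case $\alpha>1$.}
Let $z_1=1/(2+2g)$, $x_1=1-z_1$, $\kappa_1=9/20$, and $I_1=I(z_1,\kappa_1,\xi)$. We have just shown that $x_1I_1\le b/2$. The integral $I$ is non-increasing in each argument, and $I(cz_1,c\kappa_1,\xi)=I_1/c$ for $c>0$. Also, $\kappa\ge\alpha\kappa_1$. We distinguish three cases.
\begin{enumerate}
\item[(a)] If $g\le0$, then $z\ge z_1$, so $d\ge\alpha z_1$ and $x\le x_1$. Hence $xI\le x_1I_1/\alpha\le b/(2\alpha)\le w$.
\item[(b)] If $0<g\le1/2$ and $\alpha\le3$, put $c=\alpha z/z_1\le\alpha$. Then $d=cz_1$ and $\kappa\ge c\kappa_1$, so
\[
xI\le\frac{xI_1}c\le\frac x{\alpha z}\cdot\frac{z_1}{x_1}\cdot\frac b2=\frac{1+(\alpha+1)g}{\alpha(1+2g)}\cdot\frac b2\le\frac b{\alpha+1}=w\enspace.
\]
The last inequality is equivalent to $(\alpha-1)^2g\le\alpha-1$, which holds in this case.
\item[(c)] Otherwise $g>1/2$, or else $g>0$ and $\alpha>3$. We use $\kappa xI\le\kappa I(0,\kappa,\xi)=\ln(1/\xi)-1+\xi$, which decreases in $\xi$. Note that $\kappa w=b(\alpha-a)/(\alpha+1)$ increases in $\alpha$. If $g>1/2$, then $\xi>15/22$ and $\kappa xI<0.07<9/88\le\kappa w$. If $g>0$ and $\alpha>3$, then $\xi>5/11$ and $\kappa xI<0.25<49/176\le\kappa w$.
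\end{enumerate}
This proves the lemma.\qed

\end{document}
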